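# Minimax rates and variable selection for label-dependent Mondrian Forests and Extra-Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mondrian Forests attain the minimax rate for twice differentiable regression functions, but their splits ignore the labels and cannot select variables. We show that both properties can be had together. We study forests that keep the best of $d$ random splits, possibly regularized by a Mondrian process, and that use the same sample for splitting and averaging. Up to logarithmic factors, we prove three results. First, with Mondrian clocks added to the split criterion, the forest attains the minimax rate $n^{-2/(d+4)}$ over all twice differentiable functions. Second, started from a coarse Mondrian partition, it attains $n^{-2/(s(x)+4)}$ for every such function and every $x$ in a dense open set, where $s(x)$ is the number of variables that matter near $x$. Neither result needs a structural assumption or independent features. Third, the unmodified Extra-Trees algorithm attains the minimax rate $n^{-2/(s+4)}$ for strictly monotone functions of $s$ unknown variables, with $d$ entering only through $\log d$. The proofs rest on a reflection of the random cuts which cancels the first-order bias.

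## 1 Introduction

The success of Random Forests [5] is usually given two explanations. Averaging randomized trees smooths their piecewise constant predictions, and choosing splits from the labels concentrates them on informative variables. Sharp results exist for each effect, but for different algorithms.

Mourtada, Gaïffas and Scornet [16] proved that Mondrian Forests [12] are minimax optimal for Lipschitz functions in any dimension. They ended with two questions. The first was whether the forest improves on its trees for smoother functions, and they answered it in [17]. The second was whether Mondrian randomization can be combined with the choice of the best among several splits, as in Extra-Trees [9], so as to obtain minimax rates together with variable selection. It is asked again at the end of [17].

The difficulty is the following. A tree with leaves of side $h$ has bias of order $h$. The forest has bias of order $h^2$ when the query point is, on average, within $h^2$ of the center of its leaf. For Mondrian partitions this follows from the exact law of the leaf. Once the splits use the labels, that law depends on the regression function and on the noise, and no formula is available. A centering error of order $h^{1+\gamma}$ with $\gamma<1$ would already lose the minimax rate.

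We prove centering at order $h^2$, up to logarithms, without computing the law of the leaf. This gives minimax rates over all twice differentiable functions (Theorem 1), adaptation to the locally relevant variables (Theorem 2), and minimax rates for Extra-Trees itself (Theorems 3 and 4). As far as we know, these are the first optimal rates beyond Lipschitz smoothness for forests of leaf averages whose splits are selected by impurity decrease.

**Related work.** The bias reduction due to averaging was quantified for purely random forests in [1]. Optimal second-order rates are known for Mondrian Forests [17] and random tessellation forests [19], and debiasing gives higher orders [7]. All these partitions are independent of the labels. Sparse rates for weighted Mondrian Forests are obtained in [18], provided accurate feature weights are supplied.

For label-dependent splits, consistency is proved in [21] for additive models. Under impurity decrease conditions, rates are given in [8, 14], and consistency of Extra-Trees in [4]. Minimax rates for smoothness at most one are known for optimal trees [25], for CART under structural assumptions [24], and for CART-type rules with constrained cuts [2, 26]. These rates are all attainable by one tree. The tendency of the impurity criterion to balance the sides of a cell was observed for linear models with midpoint splits in [11, 15].

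We use uniform concentration over boxes, as in [23]. The idea that random perturbations stabilize a maximizer is familiar from online learning [10].

## 2 Setting and notation

**Considered setting.** We observe $n\ge 8$ independent copies of $(X,Y)\in[0,1]^d\times[0,1]$. This includes binary classification. Let $\mu$ be the law of $X$, $f(x)=\mathbb E[Y\mid X=x]$, and $L=\log(nd)$. We use two classes of distributions.

- $\mathcal P(d,R)$: the vector $X$ has an $R$-Lipschitz density $p$ with $1/R\le p\le R$, and $\nabla f$ is bounded by $R$ and $R$-Lipschitz. We call such an $f$ twice differentiable.
- $\mathcal M(s,d,R)$: for some set $S$ of $s\geq 1$ coordinates, $f$ depends only on $x_S$, the law of $(X_S,Y)$ is in $\mathcal P(s,R)$, and $|\partial_jf|\ge1/R$ for $j\in S$. The variables $X_j$, $j\in S$, and the vector $X_{S^c}$ are mutually independent. The law of $X_{S^c}$ is arbitrary.

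The risk of $\hat f$ at $x$ is $\mathcal R_n(x)=(\mathbb E(\hat f(x)-f(x))^2)^{1/2}$. The minimax rate over $\mathcal P(d,R)$ is $n^{-2/(d+4)}$, both at a point and in $L^1$ [22]. For $R\ge4s$, the class $\mathcal M(s,d,R)$ contains all small twice differentiable perturbations, in the variables $x_S$, of
$$f_S(x)=\frac14+\frac1{2s}\sum_{j\in S}x_j .$$
The same lower-bound constructions therefore give $n^{-2/(s+4)}$ on this class. We write $\Pi_S(x)=\prod_{j\in S}\min(x_j,1-x_j)$ and $[d]=\{1,\dots,d\}$.

**Trees and forests.** For a box $A$, let $\ell_j(A)$ be its side lengths, $N(A)$ the number of sample points in it, and $\bar Y(A)$ their mean label ($0$ if there are none). Let $\bar f(A)=\mathbb E[Y\mid X\in A]$. The empirical and population impurity decreases of a split $A=A'\cup A''$ are
$$\hat\Delta=\frac{N(A')N(A'')}{N(A)^2}\big(\bar Y(A')-\bar Y(A'')\big)^2,\qquad \Delta=\frac{\mu(A')\mu(A'')}{\mu(A)^2}\big(\bar f(A')-\bar f(A'')\big)^2 .$$
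A tree predicts $\bar Y$ of the leaf containing $x$. The forest $\hat f$ averages $M$ trees, grown on the whole sample with independent randomizations.

## 3 A label-dependent Mondrian Forest

In the Mondrian process [20], side $j$ of a cell carries a clock that rings after a time $E_j/\ell_j$, with $E_j$ standard exponential. The first side to ring is cut at a uniform position, and the process stops at a lifetime $\lambda$. Extra-Trees also draws uniform cuts, but keeps the one with the largest impurity decrease. We combine the two rules.

> **Algorithm 1** (one tree, with parameters $k$, $\varepsilon\ge0$, $\lambda\ge0$).
>
> 1. Draw a Mondrian partition of $[0,1]^d$ with lifetime $\lambda$, and apply step 2 to each of its cells.
> 2. If $N(A)<k$, the cell $A$ is a leaf. Otherwise, for each axis $j$, draw $E_j\sim\mathrm{Exp}(1)$ and a threshold uniform on the range of the $j$-th coordinates of the sample points in $A$. Perform the split with the largest score
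> $$\hat\Delta_j+\varepsilon\,\ell_j(A)^2/E_j^2 ,$$
> and apply step 2 to both children.

Axes along which the points of $A$ are constant are skipped, and ties go to the smallest index. Throughout, $2\le k\le n$ and $M\ge\sqrt k$.

For $\varepsilon=\lambda=0$ this is exactly Extra-Trees with all features offered at each node, the default for regression in [9]. As $\varepsilon\to\infty$, the axis is chosen by the Mondrian clocks. For fixed $\varepsilon$, both terms of the score are of order $\ell_j^2$ where $\partial_j f\neq0$, so the labels influence the splits at every scale.

## 4 Single trees and label-independent forests are suboptimal

The following elementary bounds show why averaging and label dependence are both needed.

**Proposition 1.** *Let $X$ be uniform on $[0,1]^d$, let $Y\in\{0,1\}$, and let $R\ge4s$.*

1. *Any function that is constant on each box of a partition into at most $n$ boxes is at $L^1$ distance at least $n^{-1/s}/(8s)$ from $f_S$.*
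2. *Let $\hat f(x)=\sum_iW_iY_i$, where the weights are nonnegative, sum to one, and are computed without the labels. Then $\sup_{\mathcal M(s,d,R)}\mathcal R_n(x)\ge c\,n^{-2/(d+4)}$, with $c=c(d)>0$.*

Thus the rate $n^{-2/(s+4)}$ is out of reach of every tree with nonempty leaves when $s\ge5$, and of every label-independent local average when $s<d$. The proof is in Appendix G.

## 5 Minimax rates over the class of twice differentiable functions

**Theorem 1.** *Let $\varepsilon>0$ and $\lambda=0$. There are constants $C,a$, depending only on $(d,R,\varepsilon)$, such that for every law in $\mathcal P(d,R)$ and every $x\in(0,1)^d$,*
$$\mathcal R_n(x)\le \frac{CL^a}{\Pi_{[d]}(x)}\Big[\Big(\frac kn\Big)^{2/d}+\frac1{\sqrt k}\Big].$$
*For $k=\lceil n^{4/(d+4)}\rceil$ the bracket is of order $n^{-2/(d+4)}$, and on the whole cube*
$$\mathbb E|\hat f(X)-f(X)|\le CL^an^{-2/(d+4)} .$$

All our theorems follow from two lemmas about the branch that leads to $x$. In their statements, $u\lesssim v$ means $u\le CL^Cv$, and $\eta=\sqrt{L/k}$ is the noise level in a cell with $k$ points. Probabilities are conditional on a sample in the event $\Omega$ of Appendix A, which has probability at least $1-n^{-2}$.

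Fix a set $S$ of $s\ge1$ axes and a box $B\ni x$ on which $f$ depends only on $x_S$. The *$S$-path* from $B$ is the sequence $B=A_0\supset\dots\supset A_T$ of cells containing $x$ obtained from step 2 with two changes:

- only the axes in $S$ compete;
- the threshold on axis $j$ has a uniform relative position $U_j\in(0,1)$ on the side of the cell.

We identify these cells with their projections on $S$. We assume that $\mu(A)=q\int_Ap_0$ for some $q\in(0,1]$, where $p_0$ and $f$ satisfy the bounds defining $\mathcal P(s,R)$. Let $D_j^\pm(A)$ be the distances from $x_j$ to the two ends of side $j$, assumed positive in $B$. Put
$$\ell=\max_{j\in S}\ell_j,\qquad \rho_j=\min(D_j^+,D_j^-),\qquad \Pi=\prod_{j\in S}\rho_j,\qquad h=\Big(\frac k{nq}\Big)^{1/s}.$$

Let $Z_{(1)}\ge Z_{(2)}$ be the two largest population scores $Z_j=\Delta_j+\varepsilon\ell_j^2/E_j^2$, $j\in S$. We use two conditions on a cell with at least $k$ points, for some $\alpha\in(0,1]$.

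**(H1)** *Short sides are rarely cut:* $\mathbb P(\text{axis }j\text{ is selected}\mid U_j)\le C\big((\ell_j+\eta)/\ell\big)^\alpha$ for $j\in S$.

**(H2)** *Near ties are rare:* $\mathbb P\big(\ell^2+Z_{(1)}\le(1+t)(\ell^2+Z_{(2)})\big)\le Ct\log(e/t)$ for $t\in(0,1]$. This is vacuous if $s=1$.

Appendix A gives a depth $T_0=O(L)$ with $\mathbb P(T>T_0)\le n^{-2}$.

**Lemma 1 (Size of the leaf).** *Assume (H1) in all cells $x\in A\subset B$. For $\delta\in(0,1]$, let $\Gamma_\delta=\{T\le T_0,\ \ell(A_T)>\delta/2\}$ and*
$$\Theta_\delta=\min\Big\{1,\ \frac{(h+\eta)^2}{\delta^2}\prod_{j\in S}\max\Big(1,\frac\delta{\rho_j(B)}\Big)\Big\}.$$
*Then $\mathbb P(\Gamma_\delta)\lesssim\Theta_\delta$. Moreover, let $F_i\subset\{i<T\}$ be events determined by steps $0,\dots,i$, each of probability at most $\gamma$ given the earlier steps. Then $\mathbb P(\Gamma_\delta\cap\bigcup_iF_i)\lesssim\gamma\,\Theta_\delta$.*

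**Lemma 2 (Centering of the leaf).** *Assume (H1) and (H2) in all cells $x\in A\subset B$, and let $\beta(A)=\bar f(A)-f(x)$. Then*
$$|\mathbb E\beta(A_T)|+\mathbb E\beta(A_T)^2\lesssim\eta+(h+\eta)^2\,\frac{\ell(B)^{s-1}}{\Pi(B)} .$$

The idea of Lemma 2 is to translate all the cuts of the path on one axis by the same amount, chosen so that the leaf becomes its mirror image about $x$. This map is an involution that reverses the first-order bias along that axis. It moves each cell by about $h$, so it changes a decision of the algorithm only with probability about $h+\eta/h$. The bias that survives is about $h^2+\eta$.

The lemmas are proved in Appendices C and D, and Theorem 1 in Appendix E.

## 6 Minimax rates in the number of relevant variables

### 6.1 Arbitrary regression functions

Let $S(x)=\{j:\partial_jf(x)\ne0\}$ and $s(x)=|S(x)|$. Call $x\in(0,1)^d$ *regular* if $S(\cdot)$ is constant near $x$. The regular points form a dense open set, since the other points lie on the boundaries of the $d$ closed sets $\{\partial_jf=0\}$.

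**Theorem 2.** *Let $\varepsilon=0$ and $\lambda=L^2$. For every law in $\mathcal P(d,R)$ and every regular point $x$,*
$$\mathcal R_n(x)\le CL^a\Big[\Big(\frac kn\Big)^{2/s(x)}+\frac1{\sqrt k}\Big],$$
*where the first term is absent if $s(x)=0$. Here $a$ depends only on $d$, and $C$ depends on $(d,R,f,x)$.*

The features may be correlated, $f$ may contain pure interactions, and the relevant variables may change from one region to another. Some regularization is natural here, because greedy rules can miss interactions [3].

The best $k$ depends on $s(x)$, and Lepski's method [13] finds it. For $s=0,\dots,d$, let $\hat f_s$ be the forest of Theorem 2 with $k=\lceil n^{4/(s+4)}\rceil$. Let $\hat s$ be the least $s$ such that
$$|\hat f_s(x)-\hat f_{s'}(x)|\le L^{a+1}n^{-2/(s'+4)}\quad\text{for all }s'>s .$$

**Corollary 1.** *At every regular point, $\hat f_{\hat s}(x)-f(x)=O_{\mathbb P}\big(L^{a+1}n^{-2/(s(x)+4)}\big)$.*

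Both statements are proved in Appendix F.

### 6.2 Unmodified Extra-Trees

**Theorem 3.** *Let $\varepsilon=\lambda=0$ and $k=\lceil n^{4/(s+4)}\rceil$. There are constants $C,a$, depending only on $(s,R)$, such that for every $d\ge s$, every law in $\mathcal M(s,d,R)$ and every $x$,*
$$\mathcal R_n(x)\le\frac{C\log^a(nd)}{\Pi_S(x)}\,n^{-2/(s+4)},\qquad \mathbb E|\hat f(X)-f(X)|\le C\log^a(nd)\,n^{-2/(s+4)} .$$

Extra-Trees is therefore minimax optimal on $\mathcal M(s,d,R)$ up to logarithms. When all variables are relevant, monotonicity and independence can be replaced by the absence of pure interactions.

**Theorem 4.** *Let $\varepsilon=\lambda=0$. Let $f$ and $p>0$ be real-analytic near $[0,1]^d$, and let $x\in(0,1)^d$ have $S(x)=[d]$. Assume that on every closed box $A\ni x$ other than $\{x\}$, some function $t\mapsto\mathbb E[f(X)\mid X\in A,X_j=t]$ is nonconstant. Lower-dimensional boxes are included, with conditional density proportional to $p$. Then*
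$$\mathcal R_n(x)\le CL^a\big[(k/n)^{2/d}+k^{-1/2}\big],$$
*with $C,a$ depending on $(f,p,x)$.*

For instance, the condition on boxes holds for every additive analytic $f$ with independent features, at every point where $S(x)=[d]$. Theorems 3 and 4 are proved in Appendix E.

## 7 Conclusion and future work

Selecting splits by impurity decrease is compatible with the full bias reduction due to averaging. It suffices that thresholds be uniform, that short sides be rarely cut, and that near ties be rare. Mondrian clocks enforce the last two properties for every twice differentiable function. The impurity criterion enforces them by itself wherever the relevant partial derivatives do not vanish.

The results have limits. We have not optimized the logarithmic factors, which grow with $s$. The pointwise bounds deteriorate near the boundary, so on the whole cube we obtain the optimal rate in $L^1$ and not in $L^2$. Theorems 1 and 2 use different values of $(\varepsilon,\lambda)$, and Theorem 2 is not uniform in $f$. Feature subsampling and online updates remain to be studied.

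# Supplementary material

Constants $c,C$ depend only on the quantities allowed in the statement being proved. For Lemmas 1 and 2 these are $s,R,\varepsilon$ and the constants in (H1) and (H2). Since errors are at most one, the theorems are trivial unless $\eta\le cL^{-C}$ for suitable constants. We assume this throughout.

Set $\theta=1-1/L$. We often use that $\min(1,y)\le y^\theta$, and that $y^\theta\le Cy$ when $y\ge n^{-C}$. We write $j^*$ for an axis of $S$ with $\ell_{j^*}=\ell$.

## A Preliminaries: concentration and reduction to one path

**Concentration.** Consider the boxes that restrict at most $m$ coordinates, where $m=s+1$ for Theorem 3 and $m=d$ otherwise. Let $\Omega$ be the event that, for all these boxes and for $\psi(y)\in\{1,y\}$,
$$\Big|\sum_i\psi(Y_i)\mathbf 1_A(X_i)-n\,\mathbb E[\psi(Y)\mathbf 1_A(X)]\Big|\le C\big(\sqrt{n\mu(A)L}+L\big).$$
Using the quantiles of each coordinate, every such box lies between two boxes whose masses differ by at most $2m/n$, taken from a fixed family of size $(Cdn^2)^m$. The sums are monotone in $A$. Bernstein's inequality and a union bound therefore give $\mathbb P(\Omega)\ge1-n^{-2}$.

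On $\Omega$, with $\nu(A)=\min\{1,\sqrt{L/(n\mu(A))}\}$,
$$\big|\sqrt{N(A)}-\sqrt{n\mu(A)}\big|\le C\sqrt L,\qquad|\bar Y(A)-\bar f(A)|\le C\nu(A).\tag{1}$$
So a cell of an $S$-path that is split has volume at least $ch^s$, and the leaf has volume at most $Ch^s$.

Let $N(A)\ge k$, and let $A'$ be a child of $A$, with mass fraction $\pi$ and empirical fraction $\hat\pi$. By (1), $|\sqrt{\hat\pi}-\sqrt\pi|\le C\eta$ and $\sqrt\pi\,|\bar Y(A')-\bar f(A')|\le C\eta$. Applying this to both children gives
$$\big|\sqrt{\hat\Delta}-\sqrt\Delta\big|\le C\eta .\tag{2}$$

**Depth.** At each step, with probability $2^{-s}$, all $U_j$ lie in $[1/4,3/4]$, and the volume is then multiplied by at most $3/4$. Split cells have volume at least $c/n$. A Chernoff bound gives $\mathbb P(T>T_0)\le n^{-2}$ for $T_0=\lceil CL\rceil$.

**Noise in the leaf.** The child of a cell split on axis $j$ has mass at least $c\min(U_j,1-U_j)k/n$. Also $\int_0^1\min(1,C\eta^2/u)\,du\lesssim\eta^2$. Summing over axes and steps,
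$$\mathbb E\big[\nu(A_T)^2\mathbf 1_{T\ge1}\big]\lesssim\eta^2 .\tag{3}$$

**Thresholds.** By (1), an empty box has mass at most $CL/n$. In a cell with at least $k$ points, the sample range on an axis $j\in S$ thus covers all but a fraction $C\eta^2$ of the side. A threshold uniform on the range and one uniform on the side can be coupled to agree with probability $1-C\eta^2$.

Under $\mathcal P(d,R)$, the branch of Algorithm 1 therefore coincides with the $[d]$-path from its initial cell, except with probability $\lesssim\eta^2$. In Theorems 1, 2 and 4 we replace it by that path.

**From one tree to the forest.** Let $g$ be the prediction of one tree at $x$, and put $\xi=(k/n)^{2/s}+\eta$. Suppose that for every sample in $\Omega$, and some fixed $\Lambda\ge1$,
$$|\mathbb E(g-f(x))|+\mathbb E(g-f(x))^2\lesssim\xi\Lambda .\tag{4}$$
Given the sample, the variance of the forest is $\lesssim\xi\Lambda/M\le\xi^2\Lambda$, because $M\ge\sqrt k$. The event $\Omega^c$ adds at most $n^{-2}$ to the squared risk. Hence $\mathcal R_n(x)\lesssim\xi\Lambda$. If $\Lambda=1/\Pi_S(x)$, then also
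$$\mathbb E|\hat f(X)-f(X)|\lesssim\xi\,\mathbb E\,\Pi_S(X)^{-\theta}\lesssim\xi .$$
It therefore suffices to prove (4).

## B The split criterion and conditions (H1), (H2)

Write $\Delta_j(A,u)$ for the population decrease at relative position $u$ on axis $j\in S$.

**Lemma 3.**

(a) *$\Delta_j(A,u)\le C\ell_j^2$.*

(b) *Let $\kappa\le1/2$. Suppose $A'$ is obtained from $A$ by moving the endpoints of one side by at most $\kappa$, its length being multiplied by a factor in $[1-\kappa,1+\kappa]$. If $|u-u'|\le4\kappa$, then $|\Delta_j(A',u')-\Delta_j(A,u)|\le C\kappa\,\ell(A)^2$ for all $j\in S$.*

(c) *There is $r=r(s,R)\in(0,1/2]$ with the following property. If $\ell(A)\le r$ and $|\partial_jf|\ge1/R$ on $A$, then $\Delta_j(A,u)\ge c\,u(1-u)\ell_j^2$. Moreover, the law of $\Delta_j(A,U_j)$ is at most $C$ times the law of $m_j(1-V^2)$, where $V$ is uniform on $[0,1]$ and $c\ell_j^2\le m_j\le C\ell_j^2$.*

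*Proof.* (a) Let $f_j(t)=\mathbb E[f(X)\mid X\in A,X_j=t]$. This function is Lipschitz. Conditionally on $\{X\in A,X_j=t\}$, for almost every $t$,
$$f_j'(t)=\mathbb E[\partial_jf]+\operatorname{Cov}(f,\partial_jp_0/p_0)=g_j+O(\ell),\tag{5}$$
where $g_j$ is the value of $\partial_jf$ at a fixed point of $A$. The means of the two children thus differ by at most $C\ell_j$.

(b) Map $[0,1]^s$ affinely onto $A$. Let $p_A$ be the pullback of $p_0$, and $f_A$ the pullback of $f$ minus its value at the origin. The gradients of $f_A$ and $f_{A'}$ are $O(\ell)$ and differ by $O(\kappa\ell)$. So $|f_A|\le C\ell$ and $|f_A-f_{A'}|\le C\kappa\ell$. Likewise $|p_A-p_{A'}|\le C\kappa$.

Now rescale each child to the unit cube as well. The integrands defining its mean change by $O(\kappa\ell)$ in the numerator and by $O(\kappa)$ in the denominator. The difference of the children's means is therefore $O(\ell)$ and changes by $O(\kappa\ell)$. The mass fractions change by $O(\kappa)$. This proves (b).

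(c) Parametrize the threshold by the mass fraction $\pi$ of the left child, so that $dt/d\pi=\ell_j(1+O(\ell))$. Put $\omega=\pi(1-\pi)$ and
$$G(\pi)=-\frac1{g_j\ell_j}\int_0^\pi\big(f_j(t(\pi'))-\bar f(A)\big)\,d\pi' .$$
Then $\Delta_j=g_j^2\ell_j^2\,\Phi(\pi)$ with $\Phi=G^2/\omega$. We have $G(0)=G(1)=0$, and $G''=-1+O(\ell)$ by (5). Thus $G=\omega/2+H$, where $H(0)=H(1)=0$ and $H''=O(\ell)$.

It follows that $Q=H/\omega$ is $O(\ell)$. The function $\omega^2Q'=H'\omega-H\omega'$ vanishes at $0$ and $1$, and has derivative $H''\omega+2H=O(\ell\omega)$. Hence $Q'=O(\ell)$. Since $\Phi=\omega/4+H+Q^2\omega$,
$$\Phi''=-\tfrac12+H''+2\omega Q'^2+2QH''+2Q^2=-\tfrac12+O(\ell).$$

For small $r$ this gives $-1\le\Phi''\le-1/4$. As $\Phi$ vanishes at both ends, $\omega/8\le\Phi\le\omega/2$, which is the first claim. Also $\Phi'^2\ge(\max\Phi-\Phi)/2$, and $\pi(U_j)$ has a bounded density. So $\Delta_j(A,U_j)$ has density at most $C/\sqrt{m_j(m_j-z)}$ on $[0,m_j]$, where $m_j=\max_u\Delta_j(A,u)$. This is the second claim. ∎

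**Lemma 4.**

(a) *If $\varepsilon>0$, then (H1) with $\alpha=1$ and (H2) hold in every cell.*

(b) *If $\varepsilon=0$, then (H1) holds in every cell where $\mathbb P(\max_{j\in S}\sqrt{\Delta_j}\le t\ell)\le Ct^\alpha$ for all $t>0$.*

(c) *If $\varepsilon=0$, then (H1) with $\alpha=1$ and (H2) hold in every cell where Lemma 3(c) applies to all $j\in S$.*

*Proof.* (a) Condition (H1) is trivial for $j=j^*$. If $j\ne j^*$ is selected, then (2) and Lemma 3(a) give $1/E_{j^*}\le y(1+1/E_j)$, with $y=C(\ell_j+\eta)/\ell$. This has probability at most
$$\mathbb P\big(E_{j^*}\ge1/(2y)\big)+\mathbb P\big(E_j\le2yE_{j^*}\big)\le4y .$$

For (H2), condition on the thresholds. The density of $1/E_j^2$ at $y$ is at most $C/(1+y)$, and $\Delta_j\le C\ell_j^2$. So the density of $Z_j$ at $z$ is at most $C/(\ell_j^2+z)$. Given the other scores, with maximum $z$,
$$\mathbb P\big(z\le Z_j\le z+t(\ell^2+z)\big)\le Ct\,\frac{\ell^2+z}{\ell_j^2+z}.$$
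This equals $Ct$ for $j=j^*$. Otherwise $z\ge\varepsilon\ell^2/E_{j^*}^2$, and it is at most $Ct(1+E_{j^*}^2)$. Take expectations and sum over $j$.

(b) If $j$ is selected, then $\max_{i\in S}\sqrt{\Delta_i}\le C(\ell_j+\eta)$, by (2) and Lemma 3(a). For large $C$ this event does not depend on $U_j$, since the inequality for $i=j$ always holds.

(c) Condition (H1) follows from (b) and the lower bound on $\Delta_{j^*}$. For (H2), fix two axes with $m_i\le m_j$, and let $V,V'$ be independent and uniform on $[0,1]$. The inequality $|m_i(1-V^2)-m_j(1-V'^2)|\le y$ can be written
$$|V'^2-V_0^2|\le y/m_j,\qquad\text{where } V_0^2=1-\frac{m_i}{m_j}(1-V^2)\ge V^2 .$$
Given $V$, its probability is at most $\min\{1,2y/(m_jV)\}$. By Lemma 3(c),
$$\mathbb P(|Z_i-Z_j|\le y)\le C\,\frac y{m_j}\log\Big(e+\frac{m_j}y\Big).$$

All scores are at most $C\ell^2$, so the event in (H2) forces the two best scores to differ by at most $y=Ct\ell^2$. Suppose they belong to $i$ and $j$. If $j^*\in\{i,j\}$, then $m_j\ge c\ell^2$. Otherwise we also need $Z_{j^*}\le m_j$, an independent event of probability at most $Cm_j/\ell^2$. Both cases give $Ct\log(e/t)$. Sum over pairs. ∎

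## C Proof of Lemma 1: size of the leaf

**A drift inequality.** Fix a face at distance $D=D_j^\pm$ from $x$, and a number $w>0$. Let $\varphi=\max(1,w/D)^\theta$ and $m=\min(w,D)$. A cut at distance $y<m$ on that side multiplies $\varphi$ by $(m/y)^\theta$. Other cuts leave it unchanged.

If axis $j$ is selected with probability at most $P_j$ given $U_j$, the expected relative increase of $\varphi$ in one step is at most
$$\frac{P_j}{\ell_j}\int_0^m\Big(\frac my\Big)^\theta dy\le LP_j\min\Big(1,\frac w{\ell_j}\Big).\tag{6}$$
Only one face moves at each step. For a product of such functions over distinct faces, the bounds (6) therefore add up.

Take $w=\delta L^{-2/\alpha}$ and assume $\eta\le w$. While $\ell>\delta/2$, (H1) gives $P_j\le C((\ell_j+w)/\delta)^\alpha$. Considering $\ell_j\le w$ and $\ell_j>w$ separately, (6) is at most $CL(w/\delta)^\alpha=C/L$.

For $\sigma\in\{+,-\}^S$, define
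$$V_\sigma(A)=\prod_{j\in S}\max\big(1,w/D_j^{\sigma_j}(A)\big)^\theta .$$
Let $\zeta$ be the minimum of $T$, $T_0$ and the first $i$ with $\ell(A_i)\le\delta/2$. Since $(1+C/L)^{T_0}\le C$,
$$\mathbb E[V_\sigma(A_\zeta)\mid\text{steps before }i]\le C\,V_\sigma(A_{i\wedge\zeta}).\tag{7}$$

**The two bounds.** If $w\le C(h+\eta)$, then $1\lesssim\Theta_\delta$, and a union bound over the $T_0$ steps suffices. Assume the contrary, with $C$ large. If $s=1$, the event $\Gamma_\delta$ is empty, because the leaf has length at most $Ch$.

Let $s\ge2$, and let $V_+,V_-$ correspond to the two constant sign vectors. On $\Gamma_\delta$ we have $\zeta=T$ and $\operatorname{vol}(A_T)\le Ch^s$. Hence *both* functions are large:
$$V_\pm(A_\zeta)\ge c\,(w/h)^{s\theta}\ge c\,(w/h)^2 .$$
Also $V_\pm(B)\le\prod_j\max(1,\delta/\rho_j(B))$. Markov's inequality and (7) give $\mathbb P(\Gamma_\delta)\lesssim\Theta_\delta$.

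For the second bound, step $i$ leaves at least one of $V_+,V_-$ unchanged. Let $F_i^\pm$ be the event that $F_i$ occurs, $i<\zeta$, and step $i$ leaves $V_\pm$ unchanged. Apply (7) at time $i+1$, then the assumption on $F_i$, then monotonicity of $V_\pm$ and (7) at time $0$:
$$\mathbb E\big[V_\pm(A_\zeta)\mathbf 1_{F_i^\pm}\big]\le C\,\mathbb E\big[V_\pm(A_{i\wedge\zeta})\mathbf 1_{F_i}\big]\le C\gamma\,V_\pm(B).$$
Use Markov's inequality again, and sum over the two signs and over $i<T_0$. ∎

## D Proof of Lemma 2: centering of the leaf

Let $[a_j,b_j]$ be the sides of the leaf, and $v_j=a_j+b_j-2x_j$. Since $\nabla f$ and $p_0$ are Lipschitz,
$$\beta(A_T)=\frac12\sum_{j\in S}\partial_jf(x)\,v_j+O\big(\ell(A_T)^2\big),\qquad\beta(A_T)^2\le C\ell(A_T)^2 .$$

Let $\delta$ range over the $O(L)$ numbers $2^{-m}\ell(B)\ge\eta$, $m\ge0$. Put $\Gamma'_\delta=\Gamma_\delta\cap\{\ell(A_T)\le\delta\}$. Outside these events, either $T>T_0$ or $\ell(A_T)\le\eta$, which contributes $O(\eta)$. By Lemma 1,
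$$\mathbb E\big[\ell(A_T)^2\mathbf 1_{\Gamma'_\delta}\big]\lesssim\delta^2\Theta_\delta\le(h+\eta)^2\ell(B)^s/\Pi(B).$$

Fix $j$ and $\delta$. Write $v=v_j$, $\rho=\rho_j(B)$ and $\kappa=\delta/\rho+\eta/\delta$. We will prove
$$\big|\mathbb E[v\mathbf 1_{\Gamma'_\delta}]\big|\lesssim\delta\min(1,\kappa)\,\Theta_\delta .\tag{8}$$
This implies the lemma. Indeed, $\min(1,\delta/\rho)\max(1,\delta/\rho)=\delta/\rho$, and $\max(1,\delta/\rho_i(B))\le\ell(B)/\rho_i(B)$ for the other axes. So the right side of (8) is at most $\eta+(h+\eta)^2\ell(B)^{s-1}/\Pi(B)$.

If $\kappa\ge c_0$, for a small constant $c_0$ chosen below, (8) follows from $|v|\le\delta$ and Lemma 1. Assume $\kappa<c_0$. Then $\delta<\rho$, so on $\Gamma'_\delta$ both $a_j$ and $b_j$ are cuts made by the path.

**Step 1: the density of a path.** Record the length $T$ of the path and, for each step $i<T$:

- the selected axis $J_i$, and the sign $\sigma_i$ of the face that moves;
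- the position $c_i\in\mathbb R$ of the cut;
- the relative positions $U$ of the rejected candidates, and all the variables $E$.

Give records the product of counting measure for $(T,J,\sigma)$, Lebesgue measure for the $c_i$, and the uniform and exponential laws for the other variables.

Call a record *admissible* if three conditions hold:

- each $c_i$ lies between $x_{J_i}$ and the face $(J_i,\sigma_i)$ of $A_i$;
- $N(A_i)\ge k$ for $i<T$, and $N(A_T)<k$;
- each $J_i$ is the axis selected by the empirical scores.

The record of the path has density $\prod_{i<T}1/\ell_{J_i}(A_i)$ on admissible records, and $0$ elsewhere. Let $\phi$ be this density multiplied by the indicator of $\Gamma'_\delta$.

**Step 2: the reflection.** Consider the records with at least one step of each type $(j,+)$ and $(j,-)$. On them, $v$ is the sum of the last cut of each type, minus $2x_j$. Let $\Psi$ replace $c_i$ by $c_i-v$ whenever $J_i=j$, and change nothing else.

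Then $v\circ\Psi=-v$, so $\Psi$ is an involution. For fixed $(T,J,\sigma)$ it is affine, hence it preserves the measure. It maps the side $[a_j,b_j]$ of the leaf to $[2x_j-b_j,\,2x_j-a_j]$, and it preserves $T$ and $\ell(A_T)$. Consequently
$$\Big|\int v\phi\Big|=\frac12\Big|\int v\,(\phi-\phi\circ\Psi)\Big|\le\int|v|\,(\phi-\phi\circ\Psi)_+ .\tag{9}$$

**Step 3: fragile steps.** Let $C_1$ be a large constant. Call step $i$ *fragile* if one of the following occurs at that step:

1. $U_j\notin(\kappa,1-\kappa)$;
2. $|n\mu(A_{i+1})/k-1|\le C_1\kappa$;
3. $\ell(A_i)^2+Z_{(1)}\le(1+C_1\kappa)\big(\ell(A_i)^2+Z_{(2)}\big)$.

Given the past, the first event has probability $2\kappa$. For the second, the mass of either child on any axis is a monotone function of the relative position of the cut. Its derivative is at least $c\mu(A_i)\ge ck/n$ in absolute value, so the probability is $O(\kappa)$. The third has probability $\lesssim\kappa$, by (H2) and $\kappa\ge\eta$. By Lemma 1,
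$$\mathbb P(\Gamma'_\delta\text{ and some step is fragile})\lesssim\kappa\,\Theta_\delta .\tag{10}$$

**Step 4: other paths survive the reflection.** Take a record with $\phi>0$ and no fragile step. We check that its image under $\Psi$ is admissible. Primes refer to the image.

*Geometry.* The cuts on axis $j$ keep their order, and the reflected leaf contains $x$. It remains to see that the first cut of each type $(j,\pm)$ stays inside $B$. When that cut is made, side $j$ still has an endpoint in common with $B$, so its length is at least $\rho$. As event 1 does not occur, the cut is at distance more than $\kappa\rho\ge\delta\ge|v|$ from that endpoint.

The cells $A_i$ and $A_i'$ differ only on axis $j$, where the endpoints move by at most $\delta\le\kappa$. If both endpoints are cuts, $A_i'$ is a translate of $A_i$, and all relative positions are unchanged. Otherwise $\ell_j(A_i)\ge\rho$. The length then changes by a factor in $[1-\kappa,1+\kappa]$, and the relative position of the cut changes by at most $4\kappa$. So Lemma 3(b) applies at every step, and $\mu(A_i')=(1+O(\kappa))\mu(A_i)$.

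*Stopping.* We have $A_0'=A_0$. For $i\ge1$, event 2 does not occur at step $i-1$, and $\eta\le\kappa$. If $C_1$ is large and $c_0$ is then taken small, (1) shows that $N(A_i')\ge k$ if and only if $N(A_i)\ge k$.

*Selection.* Let $\ell=\ell(A_i)$. Since $\ell>\delta/2$, we have $\eta\le2\kappa\ell$. By (2) and Lemma 3(a,b), the empirical decreases in $A_i'$ differ from the population decreases in $A_i$ by at most $C\kappa\ell^2$. The clock terms change by a factor $1+O(\kappa)$. Hence the empirical scores $\hat Z'_m$ in $A_i'$ satisfy
$$\ell^2+\hat Z'_m=(1+O(\kappa))(\ell^2+Z_m),\qquad m\in S .$$
The same holds for the empirical scores in $A_i$, and the implied constants do not depend on $C_1$. As event 3 does not occur, both cells select the axis with the largest $Z_m$.

**Step 5: conclusion.** For a record as in Step 4, comparing side lengths gives
$$\phi\circ\Psi\ge(1+\kappa)^{-T_0}\phi\ge(1-T_0\kappa)\,\phi .$$
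By (9), (10) and Lemma 1,
$$\big|\mathbb E[v\mathbf 1_{\Gamma'_\delta}]\big|\le\delta\Big(T_0\kappa\,\mathbb P(\Gamma'_\delta)+\mathbb P(\Gamma'_\delta\text{ and some step is fragile})\Big)\lesssim\delta\kappa\,\Theta_\delta .$$
This is (8). ∎

## E Proofs of Theorems 1, 3 and 4: minimax rates

**Lemma 5.** *Consider the $S$-path from the whole cube, with $q=1$. Assume that (H1) holds in all cells containing $x$, and (H2) in those with $\ell\le r$, for a constant $r\le1/2$. Then $g=\bar Y(A_T)$ satisfies (4) with $\Lambda=1/\Pi_S(x)$.*

*Proof.* Since $k\le n$, we have $T\ge1$. By (1) and (3), we may replace $g-f(x)$ by $\beta(A_T)$. Let $\zeta$ be as in (7), with $\delta=2r$. Outside an event of probability at most $n^{-2}$, either $\ell(A_\zeta)\le r$ or $\zeta=T$.

If $\ell(A_\zeta)\le r$, Lemma 2 applied from $A_\zeta$ bounds the two conditional moments by $\lesssim\xi/\Pi(A_\zeta)$. If $\zeta=T$ and $\ell(A_\zeta)>r$, the same bound is trivial, because $\xi/\Pi(A_\zeta)\ge c$. Indeed, $\Pi(A_T)\le Ch^s\le Ch^2$ when $s\ge2$, and $r<\ell(A_T)\le Ch$ when $s=1$.

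The conditional moments are also at most one, so they are $\lesssim\xi\,\Pi(A_\zeta)^{-\theta}$. Finally $\Pi^{-\theta}\lesssim\sum_\sigma V_\sigma$, and (7) gives $\mathbb E V_\sigma(A_\zeta)\le C/\Pi_S(x)$. ∎

**Proof of Theorem 1.** Apply Lemma 5 with $S=[d]$. Its assumptions hold by Lemma 4(a). ∎

**Proof of Theorem 3.** The relevant features are independent, so the covariance in (5) vanishes. Thus $f_j'$ has constant sign and $|f_j'|\ge1/R$. The conditional means of $X_j$ in the two children differ by at least $c\ell_j$, since the density is bounded above and below. In every cell of the $S$-path, therefore,
$$\Delta_j(A,u)\ge c\,u(1-u)\,\ell_j^2,\qquad j\in S .\tag{11}$$
Lemma 4(b,c) shows that Lemma 5 applies to the $S$-path.

Couple the true branch with the $S$-path until they first differ. At each step, the thresholds on $S$ agree except with probability $C\eta^2$. A split on an axis outside $S$ has $\Delta=0$ by independence. Its children restrict at most $s+1$ coordinates, so $\hat\Delta\le C\eta^2$ by (2), simultaneously for all such splits.

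One of these splits can be selected only if $\Delta_{j^*}\le C\eta^2$. By (11), this has probability at most $C\eta^2/\ell^2\le C\eta^2/h^2$, since split cells have $\ell\ge ch$. Our choice of $k$ gives $k^{-1/2}\le h^2$. So the two branches differ with probability $\lesssim\eta^2/h^2\lesssim\eta$. Predictions lie in $[0,1]$, hence (4) holds for the true tree. No constant depends on $d$. ∎

**Proof of Theorem 4.** Take $S=[d]$. For large $R$ and small $r$, Lemma 4(c) covers the cells containing $x$ with $\ell\le r$. By Lemma 5, it remains to prove (H1) on the compact family $\mathcal K$ of closed boxes containing $x$ with $\ell\ge r$, including lower-dimensional ones.

Pull $f$ and $p$ back from $A\in\mathcal K$ to the unit cube, with coordinates $z$. Let $G_j(A,u)$ be the covariance of $f$ and $\mathbf 1\{z_j\le u\}$ under the normalized density. It is analytic in $u$ and in the endpoints of $A$, and $\Delta_j\ge4G_j^2$ on full-dimensional boxes.

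By assumption, for each $A_0\in\mathcal K$ some $G_j(A_0,\cdot)$ is not identically zero. For each $u_0\in[0,1]$, some derivative $\partial_u^mG_j$, $m\ge0$, is then bounded away from zero near $(A_0,u_0)$.

We use the sublevel estimate [6]: if $|G^{(m)}|\ge c$ on an interval and $m\ge1$, then $\{|G|\le t\}$ has measure at most $C_m(t/c)^{1/m}$ in that interval. Compactness of $[0,1]$, and then of $\mathcal K$, gives $C$ and $\alpha\in(0,1]$ such that
$$\mathbb P\big(\max_j\sqrt{\Delta_j}\le t\big)\le Ct^\alpha$$
in every cell of $\mathcal K$. Lemma 4(b) concludes. ∎

## F Proof of Theorem 2: locally relevant variables

Put $S=S(x)$ and $s=s(x)$. After enlarging $R$, there is a neighborhood of $x$ on which $f$ depends only on $x_S$ and $|\partial_jf|\ge1/R$ for $j\in S$. We may assume that $n$ is large. The symbols $\ell$ and $\Pi$ refer to the axes in $S$. Define also
$$\Pi'=\prod_{j\notin S}D_j^+D_j^-,\qquad W=(\Pi\,\Pi')^{-\theta}.$$

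**The initial cell.** Let $B$ be the Mondrian cell of $x$. By [17, Proposition 1], its $2d$ distances $D_j^\pm$ are independent. Each is an exponential variable of rate $\lambda$, truncated at the distance to the boundary of the cube.

Since $\lambda=L^2$, all sides of $B$ are at most $C/L$, except with probability $n^{-2}$. Moreover $\mathbb E(D_j^\pm)^{-\theta}\le C+C\lambda L$, so
$$\mathbb E W(B)+\mathbb E\operatorname{vol}(B)^{-\theta}\lesssim1 .\tag{12}$$

Let $(A_i)_{i\le T}$ be the $[d]$-path from $B$. When $T=0$, we have $\nu(B)^2\le\min\{1,C\eta^2/\operatorname{vol}(B)\}$. So (3) and (12) give $\mathbb E\nu(A_T)^2\lesssim\eta^2$. By (12), it remains to show that for each $B$ with sides at most $C/L$, and for $m=1,2$,
$$\big|\mathbb E[\beta(A_T)^m\mid B]\big|\lesssim\xi\,W(B).\tag{13}$$
If $s=0$, then $\beta=0$ and there is nothing to prove. Let $s\ge1$.

**Comparison with the $S$-path.** For $x\in A\subset B$, let $K(A)$ be the expectation of $\beta^m$ at the leaf of the $S$-path from $A$. This path fits the setting of Section 5. We take $q=\prod_{j\notin S}\ell_j(A)$, and $p_0$ equal to the average of $p$ over these sides. Since $q^2\ge\Pi'(A)$, Lemmas 2 and 4(c) give
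$$|K(A)|\le C\ell(A),\qquad|K(A)|\lesssim\eta+\xi\,\frac{\ell(A)^{s-1}}{\Pi(A)\Pi'(A)} .\tag{14}$$

At step $i$ of the $[d]$-path, let $A^S_{i+1}$ be the child given by the best candidate in $S$. Then $K(A_i)=\mathbb E[K(A_{i+1}^S)\mid A_i]$ for $i<T$, and $K(A_T)=\beta(A_T)^m$. Telescoping, conditionally on $B$,
$$\mathbb E\beta(A_T)^m=K(B)+\sum_{i<T_0}\mathbb E\Big[\mathbf 1_{i<T}\big(K(A_{i+1})-K(A^S_{i+1})\big)\Big]+O(n^{-2}).\tag{15}$$
By (14), $|K(B)|\lesssim\xi W(B)$. The $i$-th difference vanishes unless an axis outside $S$ is selected.

Write $\ell=\ell(A_i)$. In either child of a split outside $S$, the density of $X_S$ is within a factor $1+O(\ell)$ of the uniform one, while $f$ varies by $O(\ell)$. Such a split thus has $\sqrt\Delta\le C\ell^2$. By (2) and Lemma 3(c), it can be selected only on the event
$$H_i=\{U_{j^*}\notin[u_0,1-u_0]\},\qquad u_0=C\big(\ell^2+\eta^2/\ell^2\big).$$

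**Small cells.** If $\ell\le\sqrt\eta$, the first bound in (14) shows that the conditional contribution of step $i$ is at most $C\ell\min(1,\eta^2/\ell^2)\le C\eta$.

**Large cells.** If $\ell>\sqrt\eta$, then $u_0\le C\ell^2$. Let $A'$ be the child containing $x$ for the candidate on any given axis. We claim that
$$\mathbb E[W(A')\mathbf 1_{H_i}\mid A_i]\le CLu_0\,W(A_i).$$
For an axis other than $j^*$, this follows from independence of $H_i$ and the integral in (6).

For the axis $j^*$, we have $W(A')/W(A_i)=\max(1,\rho_{j^*}/y)^\theta$, where $y$ is the distance from the cut to $x$. If $\rho_{j^*}\ge2u_0\ell$, this ratio is at most $2$ on $H_i$. Otherwise its expectation on $H_i$ is at most $2u_0+2L\rho_{j^*}/\ell\le CLu_0$. This proves the claim.

By (14), the conditional contribution of step $i$ is therefore $\lesssim\eta+\xi\,\ell^sW(A_i)$.

Split the event $\{\ell(A_i)>\sqrt\eta\}$ into $O(L)$ dyadic ranges $\delta/2<\ell(A_i)\le\delta$. On each range, $\ell^sW\lesssim\sum_\sigma V_\sigma\,\Pi'^{-\theta}$, with $V_\sigma$ as in Appendix C. All earlier cells have $\ell>\max(\delta/2,\sqrt\eta)$. We apply (6) to them along the $[d]$-path.

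- For faces in $S$, (H1) remains true, because additional competitors only reduce the probability of selection. Each contributes at most $C/L$.
- For the other faces, take $w=1$ and $P_j\le2u_0\le C/L^2$. Each again contributes at most $C/L$.

As in (7), we obtain
$$\mathbb E\big[\ell(A_i)^sW(A_i)\mathbf 1\{i<T,\ \ell(A_i)>\sqrt\eta\}\big]\lesssim W(B).$$
Summing in (15) proves (13), hence (4) with $\Lambda=1$. Here $\alpha=1$, so the powers of $L$ depend only on $d$. ∎

**Proof of Corollary 1.** For $s'\ge s(x)$, Theorem 2 bounds the risk of $\hat f_{s'}(x)$ by $CL^an^{-2/(s'+4)}$. By Markov's inequality, $s(x)$ passes the test defining $\hat s$ with probability tending to one. On that event $\hat s\le s(x)$, and $|\hat f_{\hat s}(x)-\hat f_{s(x)}(x)|\le L^{a+1}n^{-2/(s(x)+4)}$. ∎

## G Proof of Proposition 1: lower bounds

For the first claim, integrate along the longest side in $S$ of a box $A$. For any constant $y$,
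$$\int_A|f_S-y|\ge\frac1{8s}\operatorname{vol}(A)\max_{j\in S}\ell_j(A)\ge\frac1{8s}\operatorname{vol}(A)^{1+1/s}.$$
Sum over the boxes and apply Jensen's inequality.

For the second, choose for each $j\in[d]$ a set $S\ni j$ of size $s$. Consider the two functions $y\mapsto f_S(y)\pm c(y_j-x_j)^2$, which are in the class for small $c$. Given the features and the weights, their biases differ by $2c\sum_iW_i(X_{ij}-x_j)^2$, and their variances are at least $c\sum_iW_i^2$. The average squared risk over these $2d$ functions is thus at least
$$c\,\mathbb E\Big[\Big(\sum_iW_i\|X_i-x\|^2\Big)^2+\sum_iW_i^2\Big].$$

Let $t=n^{-1/(d+4)}$. With probability at least $1/2$, the ball of radius $t$ around $x$ contains at most $Cnt^d$ points. On that event, if half of the weight lies outside the ball, the first term is at least $t^4/4$. Otherwise the second is at least $c/(nt^d)=ct^4$. ∎
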